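# The Bit Complexity of Decentralized Non-Convex Optimization with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction, momentum, compression and local computation all aim to reduce the communication that heterogeneous data forces on a network. The known sharp limits to these techniques hold only for restricted classes of algorithms. We remove the restrictions and count bits. Consider $n$ agents with $L$-smooth losses on $\mathbb R^d$ and initial gap $\Delta$. For small $\varepsilon$ and large $d$, we prove that finding an $\varepsilon$-stationary point on networks of diameter at most $D$ takes
$$\Theta\big(d\sqrt{nD}\,L\Delta/\varepsilon^2\big)$$
bits in the worst case. Under the Polyak-Łojasiewicz (PL) condition with condition number $\kappa$, reaching gap $\varepsilon$ takes $\Theta(d\sqrt{nD}\,\kappa\log(\Delta/\varepsilon))$ bits when $\kappa$ is large. The lower bounds hold for every randomized protocol, even if each agent knows its loss exactly and computes without limit. They are attained, up to universal constants, by a stochastic gradient method that we call **Q**uantized **N**ested **C**orrection (**QNC**).

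## 1 Introduction

In decentralized stochastic optimization, $n$ agents on a connected graph cooperate to solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),$$
where $f_i$ is the expected loss on the data of agent $i$. If all $f_i$ coincide, a single agent with enough samples needs no communication. If they differ, communication is unavoidable, and a central goal of the field is to minimize it.

Bias-correction methods such as exact diffusion (ED/D$^2$) remove the steady-state error caused by heterogeneity (Tang et al., 2018; Alghunaim and Yuan, 2022). Huang et al. (2024) combine bias correction with momentum and accelerated gossip. Hu et al. (2025) add momentum to ED and show that the resulting method, EDM, retains the rates of ED for non-convex and PL objectives. They leave open how momentum accelerates. Behind this lies a broader question: how much communication could any technique save on these two problem classes?

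Existing answers are conditional. The lower bounds of Lu and De Sa (2021) and Yuan et al. (2022) concern zero-respecting algorithms. Those of Huang et al. (2022) also let an adversary choose the compressor, and Tyurin (2026) treats limited bandwidth within a gradient-oracle model. Such results do not exclude better encodings or cleverer local computation. Indeed, an agent who knows its part of a standard hard instance can describe it in one message. For convex problems, Arjevani and Shamir (2015) likewise need a structural assumption beyond a single round.

The unrestricted problem goes back to Tsitsiklis and Luo (1987). Their lower bound is of order $d$ times a logarithm, and Korhonen and Alistarh (2021) extend it to $nd$ times a logarithm. Bounds quadratic in $d$ are known for exact linear algebra (Vempala et al., 2020). Closest in spirit to our work are the two-party lower bounds for local search and potential games (Babichenko et al., 2019; Babichenko and Rubinstein, 2020), which do not give the sharp rate for smooth optimization. To our knowledge, even for two agents it was unknown whether the dimension must be multiplied by the iteration count of gradient descent.

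**Table 1.** Communication for non-convex objectives with exact gradients. Here $\Lambda=L\Delta/\varepsilon^2$, $E$ is the number of edges and $1-\lambda$ is the spectral gap. Start-up costs are omitted, as are logarithms in earlier results.

| Bound | Work | Scope | Communication |
|---|---|---|---|
| Upper | EDM, Hu et al. (2025) | any network | $dE\Lambda/(1-\lambda)$ reals |
| Upper | Lu and De Sa (2021) | any network | $dE\Lambda/\sqrt{1-\lambda}$ reals |
| Upper | Gorbunov et al. (2021) | star, uplink only | $d\sqrt n\,\Lambda$ reals |
| Upper | **Ours** | any network | $d\sqrt{nD}\,\Lambda$ bits |
| Lower | Yuan et al. (2022) | zero-respecting methods | $\Lambda/\sqrt{1-\lambda}$ rounds |
| Lower | Korhonen and Alistarh (2021) | unrestricted encodings | $dn$ bits |
| Lower | **Ours** | all protocols, every network | $d\sqrt n\,\Lambda$ bits |
| Lower | **Ours** | all protocols, worst network | $d\sqrt{nD}\,\Lambda$ bits |

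We make two contributions.

1. We prove lower bounds for arbitrary protocols that are sharp jointly in the dimension, the accuracy, the number of agents and the diameter. They cover both non-convex and PL objectives. No form of momentum, compression or local training can beat them.
2. We give a stochastic gradient method that attains these bounds with no logarithmic loss, counting every bit on every edge.

Section 2 fixes the model and Section 3 describes QNC. Section 4 constructs the hard instances and states the main theorems. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean or spectral. Logarithms, entropy $\mathsf H$ and mutual information $\mathsf I$ use base $e$ unless stated otherwise. The letters $c,C$ denote positive universal constants that may change between occurrences. The network is undirected and connected, with $n\ge2$ agents and diameter $D$. We put $f^\star=\inf f$ and $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(\mathbf 0)\|^2$.

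### 2.2 Assumptions

**Assumption 1 (Protocols).** The network and the problem parameters are common knowledge, and agents may use public and private coins. A protocol has finitely many rounds. In each round, each agent sends each neighbor a binary string from a prefix-free set. This set is determined by the public coins and the earlier traffic on that edge, and it may consist of the empty string. At the end, a designated agent outputs $\hat{\mathbf x}$. The cost is the expected total number of bits sent.

**Remark 1.** Messages are arbitrary measurable functions of what the sender knows. The prefix condition only prevents free signaling through silence. Rounds and computation are free. In the lower bounds, agent $i$ is given the entire function $f_i$.

**Assumption 2 (Smoothness).** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient, and $f(\mathbf 0)-f^\star\le\Delta$.

**Assumption 3 (Stochastic gradients).** At any point, agent $i$ can draw independent unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$.

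**Assumption 4 (PL condition).** For some $\mu\in(0,L]$ and all $\mathbf x$, we have $2\mu(f(\mathbf x)-f^\star)\le\|\nabla f(\mathbf x)\|^2$. We write $\kappa=L/\mu$.

**Remark 2.** Assumptions 2–4 are the conditions on the losses used by Hu et al. (2025). QNC accesses $f_i$ only through Assumption 3.

## 3 Proposed Method

### 3.1 Drawbacks of gossip-based bias correction

ED and EDM send a full vector over every edge at every iteration. Yet a step of length $\varepsilon/L$ changes each local gradient by at most $\varepsilon$. A few agents, sending a few bits per coordinate, can therefore estimate the change of the average gradient. These estimates accumulate error, so they must be corrected at longer time scales by larger groups of agents.

### 3.2 From Exact Diffusion to Nested Corrections

ED cancels heterogeneity by using differences of successive local gradients. We use such differences at every dyadic time scale. The nesting follows Zhou et al. (2018), the sampling and compression of differences follow Li et al. (2021) and Gorbunov et al. (2021), and the encoding follows Alistarh et al. (2017).

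Fix a rooted spanning tree of depth at most $D$, a precision $\eta>0$ and a horizon $T=2^J$. Let $[\mathbf x]_l$ be a nearest point to $\mathbf x$ in the grid $\mathbf x^{(0)}+\frac{2^l\eta}{L\sqrt d}\mathbb Z^d$. The root keeps the iterate and the *anchors*
$$\mathbf z_l^{(t)}=\big[\mathbf x^{(2^l\lfloor t/2^l\rfloor)}\big]_l,\qquad 0\le l\le J.$$
The iterates lie on the finest grid, so $\mathbf z_0^{(t)}=\mathbf x^{(t)}$ and $\mathbf z_J^{(t)}=\mathbf x^{(0)}$ for $t<T$. We call $\mathbf z_l-\mathbf z_{l+1}$ the *digit* of level $l$.

Let $\mathcal Q_l$ round each coordinate randomly and without bias to a neighboring multiple of $2^l\eta/\sqrt d$. Let $l_*$ be the least integer with $4^{l_*}\ge n/D$, and set
$$\omega_l=(3/2)^{\min\{l,\,|l-l_*|\}},\qquad b_l=\lceil160\cdot4^l\omega_l\rceil .$$

**Algorithm 1: Quantized Nested Correction (QNC)**

- **Initialization.** All agents know $\mathbf x^{(0)}$. Agent $i$ averages $1+\lfloor\sigma^2/(n\eta^2)\rfloor$ stochastic gradients there and applies $\mathcal Q_0$ to obtain $\mathbf r_i$. These vectors are summed up the tree, and the root stores their mean $\bar{\mathbf r}$.
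- **For** $t=0,\dots,T-1$:
  - **For** each $l<J$ such that $2^l$ divides $t$, in decreasing order, refresh level $l$:
    1. *Sample.* Draw $b_l$ agents uniformly with replacement, using public coins. Let $n_i$ be the multiplicity of agent $i$.
    2. *Distribute.* If $l\ge l_*$, send digit $l$ to all agents. Otherwise send digits $l,\dots,\min\{l_*,J\}-1$ to the sampled agents.
    3. *Correct.* Each sampled agent estimates $\nabla f_i(\mathbf z_l)$ and $\nabla f_i(\mathbf z_{l+1})$, each from $1+\lfloor n_i\sigma^2/(4^l\eta^2)\rfloor$ fresh samples. It applies $\mathcal Q_l$ to $n_i$ times their difference.
    4. *Combine.* Sum the results up the tree. The root sets $\mathbf v_l$ to the sum divided by $b_l$.
  - *Adapt.* Set $\mathbf g^{(t)}=\bar{\mathbf r}+\sum_{l<J}\mathbf v_l$ and $\mathbf x^{(t+1)}=[\mathbf x^{(t)}-\mathbf g^{(t)}/(2L)]_0$.
- **Output.** The root returns a uniformly random $\hat{\mathbf x}\in\{\mathbf x^{(0)},\dots,\mathbf x^{(T-1)}\}$.

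Every message is an integer vector in known units and is encoded by Lemma 8.

## 4 Complexity Analysis

### 4.1 Auxiliary Variables

Both the accuracy and the message lengths of QNC are governed by
$$\xi_l^{(t)}=\frac{L\|\mathbf z_l^{(t)}-\mathbf z_{l+1}^{(t)}\|}{2^l\eta},\qquad Q=\frac{L^2}{\eta^2}\sum_{t<T}\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2 .$$

**Lemma 1.** *Let Assumptions 2–3 hold and let $\mathbb Ef(\mathbf x^{(0)})-f^\star\le T\eta^2/L$. Then, for every $l<J$,*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le11\eta^2,\qquad \mathbb EQ\le11T,\qquad \sum_{t<T}\mathbb E(\xi_l^{(t)})^2\le27T.$$

**Lemma 2.** *Under the same conditions, the main loop sends at most $Cd\sqrt{nD}\,T$ bits in expectation and draws at most $CT(\sigma^2/\eta^2+\sqrt{nD})$ samples.*

### 4.2 A Search Problem with Short Answers

We now turn to lower bounds. A point of $\mathbb R^d$ at constant precision holds only $O(d)$ bits, so the size of the answer cannot force more communication. We therefore construct $N$ problems that have short answers but each require a long vector to be transmitted. One workspace will serve all of them.

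Fix integers $q,N,m\ge1$. Put $M=\lceil e^{100m}\rceil$, $k=C_1qNm$ and $K=3k$, where $C_1$ is a large universal integer. Let $\mathsf p$ be the density of $q^{-1/2}(\mathbf a_1+\dots+\mathbf a_q)$ for independent $\mathbf a_p$ uniform on the unit ball of $\mathbb R^m$. Independently for each *block* $j\in[N]$, draw:

1. Independent *codewords* $\mathbf c_{j,1},\dots,\mathbf c_{j,M}\sim\mathsf p$ and a uniform *address* $\iota_j\in[M]$. Put $\boldsymbol\theta_j=\mathbf c_{j,\iota_j}$.
2. *Shares* $\mathbf a_{1j},\dots,\mathbf a_{qj}$, uniform on the unit ball and conditioned on $q^{-1/2}\sum_p\mathbf a_{pj}=\boldsymbol\theta_j$.
3. A uniform pair of $k$-subsets $U_j,V_j\subset[K]$ with exactly one common element $w_j$.
4. A *table* $\tau_j:[M]\to[K]$, uniform subject to $\tau_j(\iota_j)=w_j$.

The codewords are public. Player $p\in[q]$ receives $(\mathbf a_{pj},U_j)_{j\le N}$, and player $0$ receives $(\tau_j,V_j)_{j\le N}$. The players write bits on a common blackboard whose content determines the next writer.

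There are two natural ways to find $w_j$. The players can intersect $U_j$ with $V_j$, or they can add the shares and consult the table. The next lemma says that no protocol does substantially better.

**Lemma 3.** *Let $\log K\le m$. Suppose a randomized blackboard protocol writes at most $2qNm$ bits and its transcript determines guesses $\hat w_1,\dots,\hat w_N$. Then $\frac1N\sum_j\mathbb P(\hat w_j=w_j)\le\frac14$.*

### 4.3 Transformation to Smooth Objectives

Let $m'=\lceil\log_2K\rceil$. By a volume argument, the unit ball of $\mathbb R^{m'}$ contains points $\mathbf o_1,\dots,\mathbf o_K$ at mutual distance at least $1/2$. Define
$$P_U(\mathbf u)=1-\sum_{v\in U}\big(1-16\|\mathbf u-\mathbf o_v\|^2\big)_+^3,\qquad P_j=P_{U_j}+P_{V_j}.$$
The penalty $P_j$ takes values in $[0,2]$ and vanishes only at $\mathbf o_{w_j}$.

Fix the following $C^2$ maps, with first and second derivatives bounded independently of the dimension:

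- a nondecreasing $h$ with $h(s)=s_+^3$ for $s\le4$, constant for $s\ge5$;
- $\gamma:\mathbb R\to[0,1]$, equal to $0$ for $s\le1$ and to $1$ for $s\ge2$;
- a radial 1-Lipschitz map $\boldsymbol\psi$ with $\|\boldsymbol\psi\|\le4$, equal to the identity on the ball of radius 3;
- a radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside radius 2.

Put $\varrho=e^{-102}/4$. A codeword is *isolated* if no other codeword of its block lies within $4\varrho$ of it. The smoothed table is
$$\mathbf E_j(\mathbf y)=\sum_{t:\ \mathbf c_{j,t}\text{ isolated}}\chi\big((\mathbf y-\mathbf c_{j,t})/\varrho\big)\,\mathbf o_{\tau_j(t)} .$$
Its summands have disjoint supports. An input is *good* if every $\boldsymbol\theta_j$ is isolated and has norm at most 2.

The objective has a workspace $\mathbf y\in\mathbb R^m$ and, for each block, a switch $s_j\in\mathbb R$ and a register $\mathbf u_j\in\mathbb R^{m'}$. Given scales $\ell_1\ge\dots\ge\ell_N>0$, write $\hat s_j=s_j/\ell_j$ and $\hat{\mathbf u}_j=\mathbf u_j/\ell_j$. For constants $A,\alpha,\delta>0$, define
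$$\begin{aligned}
\Phi_j(s,\mathbf u)&=\tfrac12(s-3)^2+\tfrac12(\|\mathbf u\|-1)_+^2+A\,h(s)P_j(\mathbf u),\\
\Psi_j(\mathbf y,\mathbf u)&=8-\langle\boldsymbol\theta_j,\boldsymbol\psi(\mathbf y)\rangle+\tfrac\delta2\|\boldsymbol\psi(\mathbf u)-\mathbf E_j(\mathbf y)\|^2,\\
\Gamma_j&=(1-\gamma(\hat s_j))\prod_{l<j}\gamma(\hat s_l),\\
F&=\sum_j\ell_j^2\,\Phi_j(\hat s_j,\hat{\mathbf u}_j)+\frac\alpha2\|\mathbf y\|^2+\alpha\sum_j\ell_j^2\,\Gamma_j\,\Psi_j(\mathbf y/\ell_j,\hat{\mathbf u}_j).
\end{aligned}$$

Block $j$ is *finished* if $\hat s_j\ge2$ and $P_j(\hat{\mathbf u}_j)<1$. In that case $\|\hat{\mathbf u}_j-\mathbf o_{w_j}\|<1/4$, so $w_j$ can be read off.

The gates $\Gamma_j$ lend the workspace to the first block whose switch is off. The term $\Psi_j$ draws the workspace to $\boldsymbol\theta_j$ and then draws the register to $\mathbf o_{w_j}$. There the penalty vanishes, so the switch turns on and releases the workspace. The sequential structure is inspired by the chain of Carmon et al. (2020) and the smooth gates of Arjevani et al. (2023).

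To divide $F$ among the players, set
$$F_p=\sum_j\ell_j^2\Big[A\,h(\hat s_j)P_{U_j}(\hat{\mathbf u}_j)-\alpha\sqrt q\,\Gamma_j\langle\mathbf a_{pj},\boldsymbol\psi(\mathbf y/\ell_j)\rangle\Big]\quad(p\in[q]),$$
and $F_0=F-\frac1q\sum_{p\ge1}F_p$. Each of $F_0,\dots,F_q$ depends only on the corresponding player's input and the public codewords.

**Lemma 4.** *There are universal constants $A,\alpha,\delta,L_0,c_0>0$ such that $F_0,\dots,F_q$ are $L_0\sqrt q$-smooth, $F_0\ge0$, and $F_p\ge-4\sqrt q\,\ell_1^2$. On good inputs the following also hold.*

1. *$\min F=0$, $F(\mathbf 0)\le8\sum_j\ell_j^2$, and $F\ge\frac12\sum_{j\text{ unfinished}}\ell_j^2$.*
2. *At a point whose first unfinished block is $j$, $\|\nabla F\|\ge c_0\ell_j$.*
3. *At such a point, $F\le C\big(\|\nabla F\|^2+\sum_{l\ge j}\ell_l^2\big)$. If all blocks are finished, $F\le C\|\nabla F\|^2$.*

It remains to place the players on the network. A *$(q,R)$-splitting* consists of sets of agents $\mathcal S_0,\dots,\mathcal S_q$ at mutual distance at least $2R-1$, with $|\mathcal S_0|\ge n/8$ and $|\mathcal S_p|\ge n/(8q)$ for $p\ge1$. Here $q,R\ge1$ are integers. With $\nu=L/(8L_0\sqrt q)$, assign
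$$f_i=\frac{\nu n}{|\mathcal S_0|}F_0\ \ (i\in\mathcal S_0),\qquad f_i=\frac{\nu n}{q|\mathcal S_p|}F_p\ \ (i\in\mathcal S_p),\qquad f_i=0\ \text{ otherwise}.\tag{1}$$
Then every $f_i$ is $L$-smooth and bounded below, and $f=\nu F$. We take $m=\lfloor d/2\rfloor$ and leave any surplus coordinates unused.

**Lemma 5.** *Let $d\ge CN\log(nd)$. Suppose that on every good input, with probability at least $2/3$, a protocol for the instance (1) returns a point with at least $3N/4$ finished blocks. Then its cost on some good input exceeds $RqNm/10$.*

### 4.4 Non-Convex

**Theorem 6.** *Let $\Lambda=L\Delta/\varepsilon^2\ge1$.*

*(a) Under Assumptions 1–3, QNC can be tuned so that $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\varepsilon^2/3$ at a cost of*
$$O\big(d\sqrt{nD}\,\Lambda+nd\log(n+\zeta_0/\varepsilon)\big)$$
*bits, using $O(\sigma^2\Lambda/\varepsilon^2+\sqrt{nD}\,\Lambda+n)$ samples in total.*

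*(b) Suppose the network has a $(q,R)$-splitting, $\Lambda\ge C\sqrt q$ and $d\ge Cq^{-1/2}\Lambda\log(nd)$. There is a family of instances satisfying Assumption 2, with $\zeta_0^2\le CnL\Delta$, for which the following holds. Any protocol that achieves $\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $2/3$ on each of them has, on one of them, a cost of at least*
$$c\,R\sqrt q\;d\,\Lambda .$$

**Remark 3.** Three splittings show that the theorem is sharp.

- *Every network.* Take $q=\lfloor n/2\rfloor$ singletons, let $\mathcal S_0$ be the rest, and let $R=1$. Then $R\sqrt q\asymp\sqrt n$.
- *The ring.* Take $q=1$ and two opposite arcs of $R=\lceil n/8\rceil$ agents. Then $R\sqrt q\asymp n$.
- *Any $2\le D<n$.* Attach to a center $g=\lfloor(n-1)/D'\rfloor\ge2$ paths of length $D'=\lfloor D/2\rfloor$, and one shorter path for any remaining agents. Let $q=\lfloor g/2\rfloor$ and $R=\lceil D'/2\rceil$. The outer $R$ agents of $q$ full paths form $\mathcal S_1,\dots,\mathcal S_q$, and those of the other full paths form $\mathcal S_0$. Since $n\le4qD'$, this is a splitting with $R\sqrt q\ge\sqrt{nD'}/4$.

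Let $\Lambda\ge C\sqrt n\log n$ and $d\ge C\Lambda\log(nd)$, and consider instances with $\zeta_0^2\le CnL\Delta$. The start-up term in (a) is then dominated. The optimal cost is therefore $\Theta(d\sqrt n\,\Lambda)$ on every network of bounded diameter, $\Theta(dn\Lambda)$ on the ring, and $\Theta(d\sqrt{nD}\,\Lambda)$ on the worst network of diameter at most $D$. The noise term in (a) also matches the sample lower bound of Arjevani et al. (2023).

### 4.5 PL-Condition

**Theorem 7.** *Let $\varepsilon\le\Delta/2$.*

*(a) Under Assumptions 1–4, restarted QNC achieves $\mathbb Ef(\hat{\mathbf x})-f^\star\le\varepsilon/3$ at a cost of*
$$O\Big(d\big(\sqrt{nD}\,\kappa+n\log(n\kappa)\big)\log\frac\Delta\varepsilon+nd\log\Big(2+\frac{\zeta_0^2}{\mu\Delta}\Big)\Big)$$
*bits, using $O\big(\kappa\sigma^2/(\mu\varepsilon)+(\sqrt{nD}\,\kappa+n)\log(\Delta/\varepsilon)\big)$ samples.*

*(b) Suppose the network has a $(q,R)$-splitting, $\kappa\ge C\sqrt q$, $\Delta/\varepsilon\ge C$ and $d\ge Cq^{-1/2}\kappa\log(\Delta/\varepsilon)\log(nd)$. There is a family of instances satisfying Assumptions 2 and 4, with $\zeta_0^2\le CnL\Delta$, for which the following holds. Any protocol that achieves $f(\hat{\mathbf x})-f^\star\le\varepsilon$ with probability at least $2/3$ on each of them has, on one of them, a cost of at least*
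$$c\,R\sqrt q\;d\,\kappa\log(\Delta/\varepsilon).$$

**Remark 4.** For $\kappa\ge C\sqrt n\log n$, the two parts match in the three cases concluding Remark 3. Already two agents need $\Theta(d\kappa\log(\Delta/\varepsilon))$ bits. Thus, under the PL condition, no use of momentum can reduce the worst-case communication from order $\kappa$ to order $\sqrt\kappa$, even with unlimited local computation.

## 5 Conclusions

We determined the number of bits that heterogeneous data costs in smooth non-convex and PL optimization, with no restriction on how agents compute or encode. A quantized bias-correction method attains this cost.

The results have limits. The universal constants are far from practical, and the hard losses have exponentially long descriptions. The lower bounds need high dimension, and QNC is not designed to minimize latency. On an individual network our bounds can differ by a factor of order $\sqrt D$. Finally, the gates are non-convex, so the construction does not settle the corresponding question for convex losses.

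## Appendix A. Some Basic Properties

**Lemma 8.** *There is a prefix-free code for $\mathbb Z^d$ in which $\mathbf k$ has length at most $Cd\log(2+\|\mathbf k\|/\sqrt d)$.*

**Proof of Lemma 8.** Encode each coordinate $k_i$ by a sign bit and the Elias gamma code of $|k_i|+1$. Then use concavity of the logarithm and $\|\mathbf k\|_1\le\sqrt d\,\|\mathbf k\|$. ∎

The lower bounds use the following two published results.

**Lemma 9 (Bobkov and Chistyakov, 2014).** *Let $X_1,\dots,X_q$ be independent in $\mathbb R^s$, with densities bounded by $M_1,\dots,M_q$. The essential supremum $M_*$ of the density of their sum satisfies $M_*^{-2/s}\ge e^{-1}\sum_pM_p^{-2/s}$. Hence, by the AM–GM inequality, the density of $q^{-1/2}\sum_pX_p$ is at most $e^{s/2}\prod_pM_p^{1/q}$.*

**Lemma 10 (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).** *Two parties hold subsets of $[k]$ with at most one common element. Deciding whether the sets intersect, with public coins and error at most $1/3$, requires $ck$ bits.*

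**Lemma 11.** *Let $\phi_1,\dots,\phi_N$ be $C^2$ functions whose values, gradients and Hessians have norm at most 1. Then $\sum_j\ell_j^2\Gamma_j\phi_j(\mathbf y/\ell_j,\hat{\mathbf u}_j)$ is $C$-smooth.*

**Proof of Lemma 11.** Write $\gamma_l=\gamma(\hat s_l)$ and $\partial_l=\partial/\partial\hat s_l$. In independent trials with success probabilities $\gamma_l$, the first failure occurs at $j$ with probability $\Gamma_j$. Hence $\sum_j\Gamma_j\le1$ and $\sum_j|\partial_l^2\Gamma_j|\le2\|\gamma''\|_\infty$. Likewise, for $l<l'$,
$$\sum_j|\partial_l\Gamma_j|\le2|\gamma_l'|\prod_{i<l}\gamma_i,\qquad\sum_j|\partial_l\partial_{l'}\Gamma_j|\le2|\gamma_l'\gamma_{l'}'|\prod_{i<l',\,i\ne l}\gamma_i.\tag{2}$$

Since $1-\gamma\ge0$, we have $\gamma'^2\le2\|\gamma''\|_\infty(1-\gamma)$. So the square of the first bound in (2) is at most $C$ times the probability that the first failure is $l$. The square of the second is at most $C$ times the probability that the first two failures are $l,l'$. Both families of squares therefore sum to at most $C$.

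Because $\Gamma_j$ involves only indices $l\le j$, the chain rule introduces only factors $\ell_j/\ell_l\le1$. Thus the mixed block of the Hessian and the off-diagonal part of its $s$-block have bounded Frobenius norm. The diagonal of the $s$-block is bounded, and the $(\mathbf y,\mathbf u)$-block has norm at most $\sum_j\Gamma_j\le1$. ∎

## Appendix B. Proof of Lemmas

**Proof of Lemma 1.** The anchors $\mathbf z_l^{(t)}$ and $\mathbf z_{l+1}^{(t)}$ are roundings of iterates that are $0$ or $2^l$ steps apart. The roundings contribute at most $3/2$ to $\xi_l^{(t)}$. The windows of $2^l$ steps that occur are disjoint, and each occurs for $2^l$ values of $t$. The Cauchy–Schwarz inequality gives
$$\sum_{t<T}(\xi_l^{(t)})^2\le2Q+4.5T.\tag{3}$$

Conditionally on everything before its refresh, $\mathbf v_l$ is unbiased for $\nabla f(\mathbf z_l)-\nabla f(\mathbf z_{l+1})$. Sampling the agents contributes variance at most $4^l\eta^2\xi_l^2/b_l$. Before the division by $b_l$, a sampled agent adds noise variance at most $2n_i4^l\eta^2$ and rounding variance at most $4^l\eta^2/4$. So the conditional variance of $\mathbf v_l$ is at most $\eta^2(\xi_l^2+3)/(160\omega_l)$. Also, $\bar{\mathbf r}$ is unbiased with variance at most $2\eta^2$.

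The conditional means telescope to $\nabla f(\mathbf x^{(t)})$. The errors, in the order in which they were generated, are martingale differences. Put $\mathbf e^{(t)}=\mathbf g^{(t)}-\nabla f(\mathbf x^{(t)})$. By (3) and $\sum_l\omega_l^{-1}\le8$,
$$\sum_{t<T}\mathbb E\|\mathbf e^{(t)}\|^2\le\eta^2(0.1\,\mathbb EQ+2.4T).$$
All these moments are finite by induction on $t$.

Write $\mathbf x^{(t+1)}-\mathbf x^{(t)}=-(\nabla f(\mathbf x^{(t)})+\tilde{\mathbf e}^{(t)})/(2L)$, where $\|\tilde{\mathbf e}^{(t)}-\mathbf e^{(t)}\|\le\eta$. Smoothness gives
$$f(\mathbf x^{(t+1)})\le f(\mathbf x^{(t)})-\frac{\|\nabla f(\mathbf x^{(t)})\|^2}{4L}-\frac L2\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2+\frac{\|\tilde{\mathbf e}^{(t)}\|^2}{4L}.$$
Summing and using $\|\tilde{\mathbf e}\|^2\le2\|\mathbf e\|^2+2\eta^2$ yields
$$\sum_{t<T}\mathbb E\|\nabla f(\mathbf x^{(t)})\|^2+\eta^2\,\mathbb EQ\le11T\eta^2 .$$
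This proves the first two claims, and (3) gives the third. ∎

**Proof of Lemma 2.** Consider a refresh of level $l$, and let $n_e$ count the draws below the tree edge $e$. Then $\sum_en_e\le b_lD$. If $n_e=0$, nothing is sent up $e$. Otherwise the integer vector sent has conditional expected norm at most $n_e(\xi_l+2)\sqrt d$. By Lemma 8, it costs at most $Cd(1+\xi_l)\log(1+n_e)$ bits. By concavity, the total upward cost is at most
$$Cd(1+\xi_l)\,n\log(1+b_lD/n).$$
The downward cost is at most $Cdn(1+\xi_l)$ if $l\ge l_*$. Otherwise it is at most $Cdb_lD\sum_{l'}(1+\xi_{l'})$, where $l'$ runs over the digits sent.

Level $l$ is refreshed $T/2^l$ times. For $l'\ge l$, the value $\xi_{l'}$ is constant between these refreshes, so its expected average over them is bounded by Lemma 1. Put $i=|l-l_*|$ and note that
$$n2^{-l_*}\le\sqrt{nD},\qquad b_lD/n\le C4^{l-l_*}(3/2)^i .$$
Level $l$ therefore costs at most $CdT\sqrt{nD}\,(1+i)(3/4)^i$ bits in total. These bounds are summable over $l$.

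A refresh draws at most $2\min\{n,b_l\}+C\omega_l\sigma^2/\eta^2$ samples. The same estimates give $\sum_l2^{-l}\min\{n,b_l\}\le C\sqrt{nD}$, and $\sum_l2^{-l}\omega_l\le4$. ∎

**Proof of Lemma 3.** The argument uses the information-theoretic direct sum of Bar-Yossef et al. (2004). Step 1 plays the role of a distributed data processing inequality (Braverman et al., 2016). Hiding a certificate at an address that is hard to compute resembles the cheat sheets of Aaronson et al. (2016).

By averaging we may fix the coins. Let $B=2qNm$, and let $\Pi$ be the transcript, which takes at most $2^B$ values once the codewords are fixed. Let $Y$ consist of all codewords, sets and tables.

*Step 1: the transcript says little about the addresses.* We claim that
$$\mathsf I(\iota_1,\dots,\iota_N;\Pi\mid Y)\le7Nm.\tag{4}$$
For $q=1$ this follows from the length of the transcript, so let $q\ge2$.

Let $v_m$ be the volume of the unit ball. Fix $Y$ and a transcript $\pi$. The shares that produce $\pi$ form a product $\mathcal A_1\times\dots\times\mathcal A_q$ with $\mathcal A_p\subset\mathbb R^{Nm}$. Put $Z(\pi)=\prod_p(\operatorname{vol}\mathcal A_p/v_m^N)$. This is the law of the transcript under independent uniform shares.

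Let $P(\pi)$ be the probability of $\pi$ given $Y$ and the addresses. Let $\mathsf p_\pi$ be the density of the normalized sum of independent uniform points of the sets $\mathcal A_p$. By Lemma 9,
$$P(\pi)=\frac{Z(\pi)\,\mathsf p_\pi(\boldsymbol\theta)}{\prod_j\mathsf p(\boldsymbol\theta_j)}\le e^{G}Z(\pi)^{1-1/q},\qquad G=\frac{Nm}2-\sum_j\log\big(v_m\mathsf p(\boldsymbol\theta_j)\big).$$
The densities are continuous convolutions because $q\ge2$, so this holds at every $\boldsymbol\theta$ with positive denominator. Rearranging,
$$\log\frac{P(\pi)}{Z(\pi)}\le\frac1{q-1}\log\frac1{P(\pi)}+\frac q{q-1}G.\tag{5}$$

The expectation of the left side of (5) is at least the information in (4). The first term on the right has expectation at most $B/(q-1)\le4Nm$. Since $\mathbb E\|\boldsymbol\theta_j\|^2\le1$, the differential entropy of $\mathsf p$ is at most $\frac m2\log(2\pi e/m)$. An inscribed cube gives $v_m\ge(2/\sqrt m)^m$. Hence
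$$\mathbb EG\le\tfrac{Nm}2\big(1+\log(\pi e/2)\big)<1.25Nm,$$
and (4) follows.

The addresses are independent given $Y$. So $I_j=\mathsf I(\iota_j;\Pi\mid Y)$ satisfies $\sum_jI_j\le7Nm$.

*Step 2: removing the planted table entry.* Fix $j$, and let $Y'$ be $Y$ without $\tau_j$. The address $\iota_j$ is uniform and independent of $Y'$. Given $(Y',\iota_j)$, the law of $\tau_j$ has density at most $K$ with respect to the uniform law $\mathsf u$ on tables. Thus $\mathsf I(\iota_j;\tau_j\mid Y')\le\log K\le m$, and
$$\mathsf H(\iota_j\mid\Pi,Y')\ge\mathsf H(\iota_j\mid\Pi,Y)\ge\log M-m-I_j.\tag{6}$$

Let $\mathbb P_j$ be the input law in which $\tau_j$ is replaced by an independent uniform table. Fix $Y'$. A transcript $\pi$ occurs exactly when $\tau_j$ lies in some set $\mathcal T_\pi$ and the shares lie in another set. Given $(Y',\iota_j)$, the shares are independent of $\tau_j$ and have the same law under $\mathbb P$ and $\mathbb P_j$. Therefore
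$$\mathbb P(\pi,\iota_j=t\mid Y')=K\,\mathsf u\big(\tau(t)=w_j\mid\mathcal T_\pi\big)\;\mathbb P_j(\pi,\iota_j=t\mid Y').\tag{7}$$

Call $\pi$ *thin* if $\mathsf u(\mathcal T_\pi)<2^{-B}/(100K)$. Since $\mathbb P(\pi\mid Y')\le K\mathsf u(\mathcal T_\pi)$, thin transcripts have total probability at most $0.01$.

For any other $\pi$, let $\mathcal L_\pi$ be the set of $t$ with $\mathsf u(\tau(t)=w_j\mid\mathcal T_\pi)>2/K$. By Pinsker's inequality, the conditional law of each such entry has divergence at least $2/K^2$ from uniform. The divergences of all entries sum to at most $\log(1/\mathsf u(\mathcal T_\pi))$, because $\mathsf u$ is a product law. Hence
$$|\mathcal L_\pi|\le\tfrac12K^2\big(B+\log(100K)\big)\le K^3\le e^{3m}.$$

Let $\rho_j$ be the probability that $\Pi$ is not thin and $\iota_j\in\mathcal L_\Pi$. Conditioning on this event gives
$$\mathsf H(\iota_j\mid\Pi,Y')\le\log2+3m\rho_j+(1-\rho_j)\log M .$$
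With (6) we obtain $\rho_j\le(I_j+2m)/(97m)$. So the average of the $\rho_j$ is less than $0.1$. Outside the two exceptional events, the factor in (7) is at most 2. Thus
$$\mathbb P(\hat w_j=w_j)\le0.01+\rho_j+2\,\mathbb P_j(\hat w_j=w_j).\tag{8}$$

*Step 3: the sets alone do not help.* Under $\mathbb P_j$, the pair $(U_j,V_j)$ is independent of all other data. Suppose that $\mathbb P_j(\hat w_j=w_j)\ge1/20$.

Two parties holding an instance of Lemma 10 pad their sets to size $k$, using disjoint parts of $[3k]\setminus[k]$. They apply a public random permutation of $[K]$ and sample all other data publicly. One simulates players $1,\dots,q$ and the other simulates player $0$. They then check the guess $\hat w_j$ with two bits.

Forty independent repetitions solve the instance with error at most $(19/20)^{40}<1/3$, using $40(B+2)$ bits. This contradicts Lemma 10 if $C_1$ is large enough. Averaging (8) over $j$ now gives the bound $0.21<1/4$. ∎

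**Proof of Lemma 4.** We have $\|\mathbf E_j\|\le1$, and the first two derivatives of $\mathbf E_j$ are bounded by a universal constant $C_E\ge1$. Choose, in this order,
$$\alpha=\frac1{120\|\gamma'\|_\infty},\quad\delta=\frac\varrho{10C_E},\quad A=\Big(\frac{2000}{\alpha\delta}\Big)^2,\quad c_0=\min\Big\{\frac{\alpha\varrho}2,\frac{\alpha\delta}{20\sqrt A}\Big\}.$$
The ungated terms of $F_0,\dots,F_q$ are $C$-smooth functions of disjoint groups of variables. Lemma 11 handles the gated terms, since $\|\mathbf a_{pj}\|\le1$. The lower bounds on $F_0$ and $F_p$ follow from the definitions.

*Part 1.* On good inputs $0\le\Psi_j\le30$, so every term of $F$ is nonnegative. All terms vanish when $\mathbf y=\mathbf 0$, $\hat s_j=3$ and $\hat{\mathbf u}_j=\mathbf o_{w_j}$ for all $j$. At the origin, $F\le4.5\sum_j\ell_j^2+30\alpha\ell_1^2$. An unfinished block has either $\hat s_j<2$ or $h(\hat s_j)P_j\ge8$, and in both cases $\Phi_j\ge1/2$.

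*Part 2.* Write $\mathbf o=\mathbf o_{w_j}$, $P=P_j$ and $\rho=\|\mathbf u-\mathbf o\|$. We have $P=2-2(1-16\rho^2)^3$ for $\rho\le1/4$, and $P\ge1$ elsewhere. Direct differentiation gives
$$P\le96\rho^2,\qquad\|\nabla P\|\le48,\qquad P<1\ \Longrightarrow\ \nabla P=\beta(\mathbf u-\mathbf o)\text{ for some }\beta\ge120.\tag{9}$$

Rescale all variables and scales so that $\ell_j=1$, and write $(s,\mathbf u)=(s_j,\mathbf u_j)$. Suppose that $\|\nabla F\|<c_0$. Earlier blocks are finished, so $\Gamma_l=0$ for $l<j$ and $\Gamma_j=1-\gamma(s)$.

The gated sum has the form $(1-\gamma(s))a+\gamma(s)a'$, where $a,a'\in[0,30]$ do not depend on $s$. It contributes at most $1/4$ in absolute value to $\partial_sF$. Therefore
$$|s-3+Ah'(s)P(\mathbf u)|\le1/2.\tag{10}$$
In particular $0<s\le3.5$, so $h(s)=s^3$. Moreover,
$$\nabla_{\mathbf u}F=\nabla\tfrac12(\|\mathbf u\|-1)_+^2+As^3\nabla P(\mathbf u)+\alpha\delta\,\Gamma_j\,\boldsymbol\psi'(\mathbf u)^\top\big(\boldsymbol\psi(\mathbf u)-\mathbf E_j(\mathbf y)\big).\tag{11}$$
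Call the component along $(\mathbf u-\mathbf o)/\rho$ *radial*. The first term of (11) has nonnegative radial component, since it is the gradient of a convex function minimized at $\mathbf o$. The third term has norm at most $5\alpha\delta\le1/2$.

Suppose first that $s\ge1$. Then (10) gives $P<1$, so $s<2$ because the block is unfinished. Now (10) gives $P>1/(24A)$, and (9) gives $\rho>1/(48\sqrt A)$. The radial component of (11) is at least $120A\rho-1/2>2$, a contradiction.

Hence $s<1$. Then $\Gamma_j=1$ and all other gates vanish, so
$$\nabla_{\mathbf y}F/\alpha=\mathbf y-\boldsymbol\psi'(\mathbf y)^\top\boldsymbol\theta_j-\delta\,\mathbf E_j'(\mathbf y)^\top\big(\boldsymbol\psi(\mathbf u)-\mathbf E_j(\mathbf y)\big).$$
The left side and the last term each have norm at most $\varrho/2$. Thus $\|\mathbf y\|<3$, where $\boldsymbol\psi'$ is the identity. It follows that $\|\mathbf y-\boldsymbol\theta_j\|\le\varrho$, and so $\mathbf E_j(\mathbf y)=\mathbf o$. The third term of (11) therefore equals $\alpha\delta(\mathbf u-\mathbf o)$ whenever $\|\mathbf u\|\le3$.

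By (10), $1.5\le3As^2P\le3.5$. Two cases remain.

- *$P<1$.* Then $\|\mathbf u\|\le5/4$, and all three terms of (11) have nonnegative radial component. Also $P\ge1/(2A)$, so $\rho>1/(14\sqrt A)$. The radial component is at least $\alpha\delta\rho>c_0$.
- *$P\ge1$.* Then $\rho>1/10$ and $As^3\le2/\sqrt A$, so the second term has norm at most $\alpha\delta/20$. If $\|\mathbf u\|\le3$, the radial component exceeds $\alpha\delta/20\ge c_0$. If $\|\mathbf u\|>3$, the first term has norm above 2, so $\|\nabla_{\mathbf u}F\|>1$.

Each case contradicts $\|\nabla F\|<c_0$.

*Part 3.* Put $j=N+1$ if all blocks are finished. For $l<j$ we have $\Gamma_l=0$ and $\gamma'(\hat s_l)=0$. So the gradient of $F$ in block $l$ is $\ell_l\nabla\Phi_l$. By (9), its radial component gives $\rho\le\|\nabla\Phi_l\|$, where now $\rho=\|\hat{\mathbf u}_l-\mathbf o_{w_l}\|<1/4$. Furthermore,
$$P_l\le96\rho^2,\qquad(\|\hat{\mathbf u}_l\|-1)_+\le\rho,\qquad|\hat s_l-3|\le\|\nabla\Phi_l\|+CP_l.$$
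Hence $\Phi_l\le C\|\nabla\Phi_l\|^2$, and these blocks contribute at most $C\|\nabla F\|^2$ to $F$.

The rest of $F$ is the sum of
$$W=\frac\alpha2\|\mathbf y\|^2+\frac12\sum_{l\ge j}\big[(s_l-3\ell_l)^2+(\|\mathbf u_l\|-\ell_l)_+^2\big]$$
and a remainder of size at most $C\sum_{l\ge j}\ell_l^2$. By (2), the gradient of the remainder has norm at most $C\ell_l$ in block $l\ge j$, and at most $C\ell_j$ in $\mathbf y$ (with $\ell_{N+1}=0$). Therefore
$$W\le C\|\nabla W\|^2\le C\Big(\|\nabla F\|^2+\sum_{l\ge j}\ell_l^2\Big).\qquad∎$$

**Proof of Lemma 5.** Since $K\le3C_1nd^2$, the condition on $d$ gives $m\ge100N$ and $N(m'+1)\le m$. So the construction fits in $\mathbb R^d$, and Lemma 3 applies.

We first show that most inputs are good. Marginally, the shares of a block are independent and uniform on the ball. The diagonal terms of $\|\boldsymbol\theta_j\|^2$ sum to at most 1, and the cross terms have mean zero and total variance at most $2/m$. Chebyshev's inequality gives $\mathbb P(\|\boldsymbol\theta_j\|>2)\le1/m$. By Lemma 9, $\mathsf p\le e^{m/2}/v_m$. So $\boldsymbol\theta_j$ fails to be isolated with probability at most $(M-1)e^{m/2}(4\varrho)^m\le1/m$. The input is thus good with probability at least $0.98$.

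For $r=0,\dots,R-1$, let player $p\ge1$ simulate all agents within distance $r$ of $\mathcal S_p$, and let player $0$ simulate the rest. These regions are disjoint, and each player knows the losses in its own region.

Let $\mathcal E_r$ be the set of edges between different regions. The endpoints of such an edge have distances $r$ and $r+1$ from some $\mathcal S_p$ with $p\ge1$. Their distance from every other set of the splitting is at least $2R-2-r\ge r$. So the edge lies at distance exactly $r$ from $\bigcup_{p\ge1}\mathcal S_p$, and the sets $\mathcal E_r$ are disjoint.

Suppose the cost is at most $RqNm/10$ on every good input. Then for some $r$, the expected traffic on $\mathcal E_r$ given a good input is at most $qNm/10$. The players write this traffic on the blackboard, round by round and in a fixed order of the edges. By Assumption 1, the board determines the next writer. They give up if the traffic would exceed $qNm$ bits. Otherwise the player who simulates the output agent writes, for each $j$, the index of the point $\mathbf o_v$ nearest to $\hat{\mathbf u}_j$.

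At most $qNm+Nm'\le2qNm$ bits are written. By Markov's inequality, the expected fraction of correct guesses is at least
$$0.98\cdot\Big(\frac23-\frac1{10}\Big)\cdot\frac34>\frac14 .$$
This contradicts Lemma 3. ∎

## Appendix C. Proof of Theorem 6

(a) Start at the origin, take $\eta=\varepsilon/6$, and let $T$ be the least power of two with $T\ge36\Lambda$. Lemmas 1 and 2 give the accuracy and the cost of the main loop. During initialization, every partial sum has expected norm at most $n(\zeta_0+2\sqrt n\,\eta)$. By Lemma 8, initialization costs $O(nd\log(n+\zeta_0/\eta))$ bits. It draws at most $n+\sigma^2/\eta^2$ samples.

(b) Use the instances (1) on good inputs, with
$$\ell_j=\frac{2\varepsilon}{c_0\nu}\ \text{ for all }j,\qquad N=\Big\lfloor\frac{c_0^2\nu\Delta}{32\varepsilon^2}\Big\rfloor .$$
Since $\Lambda\ge C\sqrt q$, we have $N\ge1$ and $N\asymp\Lambda/\sqrt q$. Also $8\nu\sum_j\ell_j^2\le\Delta$, so Lemma 4 gives Assumption 2.

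We have $F_p(\mathbf 0)=0$ for $p\ge1$ and $F_0(\mathbf 0)=F(\mathbf 0)$. Lemma 4 therefore gives $f_i(\mathbf 0)-\inf f_i\le C\sqrt q\,\Delta$. By smoothness, $\zeta_0^2\le CnL\Delta$.

By Lemma 4(2), $\|\nabla f\|\ge2\varepsilon$ unless every block is finished. Lemma 5 then gives a cost above $RqNm/10\ge cR\sqrt q\,d\Lambda$. ∎

## Appendix D. Proof of Theorem 7

(a) Run $\lceil\log_4(3\Delta/\varepsilon)\rceil$ stages, starting at the origin and then at the output of the previous stage. In stage $s=0,1,\dots$, use $\eta_s^2=4^{-s}\mu\Delta/22$ and the least power of two $T\ge22\kappa$. If the expected gap before the stage is at most $4^{-s}\Delta$, Lemma 1 applies. By the PL condition, the expected gap afterwards is at most $11\eta_s^2/(2\mu)=4^{-s-1}\Delta$.

Each main loop costs $O(d\sqrt{nD}\,\kappa)$ bits by Lemma 2. The first initialization is bounded as in Appendix C.

Between stages, the root broadcasts the grid vector $\hat{\mathbf x}-\mathbf x^{(0)}$. It satisfies
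$$\mathbb E\,L\|\hat{\mathbf x}-\mathbf x^{(0)}\|\le\eta_s\sqrt{T\,\mathbb EQ}\le4T\eta_s .$$
In the next initialization, agents send up the changes in their vectors $\mathbf r_i$. These lie on the new grid because $\eta_{s+1}=\eta_s/2$, and each has expected norm at most $C(T+\sqrt n)\eta_s$. A restart therefore costs $O(nd\log(n\kappa))$ bits. Summing the bits and samples over the stages proves (a).

(b) We let the scales decay geometrically, as Yue et al. (2023) do in the oracle model. For $H\ge2$, set
$$\ell_j^2=\frac\Delta{8\nu H}\Big(1-\frac1H\Big)^{j-1}.$$
Then $\sum_{l\ge j}\ell_l^2\le H\ell_j^2$. Parts 2 and 3 of Lemma 4 give $F\le C_2H\|\nabla F\|^2$ everywhere, for a universal constant $C_2$.

Choose $H=\nu/(2C_2\mu)\asymp\kappa/\sqrt q$, which is at least 2 by hypothesis. Then $f=\nu F$ satisfies Assumption 4 on good inputs. Since $8\nu\sum_j\ell_j^2\le\Delta$, Assumption 2 and the bound on $\zeta_0$ follow as in Appendix C.

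Take $N=\lfloor\frac H4\log(\Delta/\varepsilon)\rfloor$, which is at least $H$ because $\Delta/\varepsilon\ge C$. We have $(1-1/H)^N\ge e^{-2N/H}\ge\sqrt{\varepsilon/\Delta}$. By Lemma 4(1), each unfinished block adds at least $\sqrt{\varepsilon\Delta}/(16H)$ to $f$. A point with gap at most $\varepsilon$ therefore has at most $16H\sqrt{\varepsilon/\Delta}\le N/4$ unfinished blocks. Lemma 5 gives a cost above
$$RqNm/10\ \ge\ c\,R\sqrt q\;d\,\kappa\log(\Delta/\varepsilon).\qquad∎$$
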